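# The Optimal Rate for Risk-Averse Optimization over Decentralized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ networked agents who minimize the regularized mean–semideviation risk, of order $p>1$, of their pooled loss. Yang, Zhang and Wang proposed this strongly convex problem as an application of decentralized multi-level optimization, where the usual error after $T$ samples per agent is $1/(KT)$. We prove that for bounded, smooth, convex losses the minimax error is instead
$$\Theta\big(K^{-1}\,T^{-\min\{p/2,\;1/p\}}\big).$$
The exponent never reaches $1$. Its largest value is $1/\sqrt2$, at $p=\sqrt2$. If the total variance at the optimum is bounded below, the optimal exponent becomes $\min\{p/2,1\}$. One gossip algorithm attains both rates on every connected network, with constants independent of the dimension and the graph, and without logarithmic loss.

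## 1 Introduction

Agents who share their gains and losses care about the risk of the pool. Suppose that agent $k\in\{1,\dots,K\}$ incurs a random loss $\ell^k(x,\xi^k)$ under a common decision $x$, and that $\xi^1,\dots,\xi^K$ are independent. Yang, Zhang and Wang [19, Section 1.1] proposed the following problem, which we write for losses and over a convex set $\mathcal X$:
$$
\min_{x\in\mathcal X}\;F(x)=\mathcal R\Big(\frac1K\sum_{k=1}^K\ell^k(x,\xi^k)\Big)+\frac\lambda2\|x\|^2,
\qquad
\mathcal R(Z)=\mathbb EZ+\kappa\big(\mathbb E(Z-\mathbb EZ)_+^p\big)^{1/p}. \tag{1.1}
$$
Here $p>1$, $\kappa\in(0,1]$ and $\lambda>0$. Each agent samples only its own loss and talks only to its neighbors.

The multi-level algorithm of [19] has rate $\mathcal O(1/(KT))$ for smooth strongly convex objectives, and that paper observes this rate numerically on (1.1) with $p=2$. However, (1.1) does not satisfy the assumptions of their theorem. To our knowledge, its optimal rate has not been determined even for $K=1$. We ask:

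> *(i) What is the optimal rate for (1.1), and how does it depend on the order $p$?*
>
> *(ii) How does it scale with the size and structure of the network?*

### 1.1 Example applications

**Risk-averse regression.** With $\xi^k=(w^k,y^k)$ and $\ell^k=(y^k-x^\top w^k)^2$, the agents fit one model and penalize upward fluctuations of their average error. This is the experiment in [19].

**Pooled exposure.** With affine losses $\ell^k=\zeta^k+\langle w^k,x\rangle$, the decision sets a common exposure, and $\zeta^k$ is a shock that agent $k$ suffers regardless of $x$. Our lower bounds already hold in this model in dimension one.

### 1.2 Challenges with pooled risk

**Two singularities.** The function $y^{1/p}$ has infinite slope at zero. For $p<2$, the function $y_+^p$ also has infinite curvature there. Both singularities can be active at the optimum. A shock too rare to be observed can carry most of the risk, and the loss can have an atom at its unknown mean.

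**From one agent to the network.** The risk in (1.1) is a nonlinear function of the sum of the agents' samples, so it is not an average of local objectives. Moreover, the values of $F$ cannot in general be estimated more accurately than $(KT)^{-1/2}$. An error proportional to $1/K$ therefore cannot follow from uniform convergence of objective values.

**Contributions.** We prove matching upper and lower bounds with the following orders.

| | $1<p\le\sqrt2$ | $\sqrt2\le p\le2$ | $p\ge2$ |
|---|---|---|---|
| General losses | $K^{-1}T^{-p/2}$ | $K^{-1}T^{-1/p}$ | $K^{-1}T^{-1/p}$ |
| Variance bounded below at the optimum | $K^{-1}T^{-p/2}$ | $K^{-1}T^{-p/2}$ | $K^{-1}T^{-1}$ |

They hold both for the optimality gap and for the squared distance to the optimum. The upper bounds require only $T\gtrsim\log(2K)$, whatever the graph. The lower bounds apply even to a central estimator that sees all the data.

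## 2 Related Works

The closest results concern one agent. Kalogerias and Powell [8] obtain squared error $\mathcal O(T^{-1/2})$ for strongly convex mean–semideviation problems with $p>1$, under additional structural assumptions. Zhang and Lan [20] study strongly convex compositions of convex layers. They obtain the rate $T^{-1}$ for smooth outer layers and the optimal rate $T^{-1/2}$ for nonsmooth ones, which covers $p=1$. Jia, Lan and Zhang [7] give nearly matching bounds for convex $L_p$ semideviation minimization. Errors of sample average approximation for risk measures are studied in [2, 9].

For related distributionally robust objectives, without strong convexity, Duchi and Namkoong [5] find the rate $T^{-1/\max\{p,2\}}$. Our rate is strictly faster than $T^{-1/2}$ for every $1<p<2$. For $p\ge2$, our lower bound shows that strong convexity does not overcome the exponent $1/p$. The ideas behind our hard instances have precedents: rare events are used in [5], and a nonsmooth function of an unknown mean in [20].

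In the distributed setting, Lan and Zhang [10] apply a risk measure across the agents' deterministic costs, and Wang et al. [18] add up the agents' individual CVaRs. Neither objective is the risk of a sum of independent losses.

Our algorithm combines prox-linear steps [12, 4], geometrically growing batches [6] and repeated gossip. The analysis uses localization for strongly convex objectives [16] and the stability form of Hölder's inequality [1].

## 3 Preliminaries

**Assumption 3.1 (Sampling oracle).** A query by agent $k$ at $x$ returns $\ell^k(x,\xi^k)$ and $\nabla\ell^k(x,\xi^k)$ for a fresh sample $\xi^k$. Samples are independent across agents and queries. Each agent makes at most $T$ queries.

**Assumption 3.2 (Gossip protocol).** In one round, each agent $k$ replaces its message $c^k$ by $\sum_jw_{kj}c^j$. The matrix $W=(w_{kj})$ is symmetric, nonnegative, doubly stochastic and supported on the network, and $\rho=\|W-\frac1K\mathbf 1\mathbf 1^\top\|_2^2<1$.

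**Assumption 3.3.** The set $\mathcal X$ is a nonempty closed convex subset of the unit ball of $\mathbb R^d$. On $\mathcal X$, each $\ell^k(\cdot,\xi)$ is convex with $L$-Lipschitz gradient, and $|\ell^k|\le1$, $\|\nabla\ell^k\|\le1$.

Other finite bounds reduce to these by rescaling, which changes only $L$ and $\lambda$. The agents' losses and distributions may be unrelated.

The functional $\mathcal R$ is convex and monotone, and $\mathcal R(Z+c)=\mathcal R(Z)+c$ for constants $c$ [15]. Hence $F$ is $\lambda$-strongly convex and $(1+\lambda)$-Lipschitz on $\mathcal X$. We write $x^*$ for its minimizer and $F^*=F(x^*)$, and we set
$$\theta=\min\{p/2,\,1/p\},\qquad \theta^+=\min\{p/2,\,1\}.$$

## 4 Algorithm

The algorithm linearizes the losses, which are smooth, and leaves the risk measure intact. Define
$$\tau=\frac{\lambda}{\lambda+L},\qquad \gamma=1+\frac\tau2,\qquad J_0=\Big\lceil\frac{\ln K}{\tau}\Big\rceil,\qquad N=\Big\lceil\frac{5\ln(KT)}{1-\rho}\Big\rceil .$$
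The batch sizes are $n_j=1$ for $j\le J_0$ and $n_{J_0+i}=\lceil\gamma^i\rceil$ for $i\ge1$.

**Algorithm 1 (Gossip prox-linear method).** All agents start at the same $x_0\in\mathcal X$. For $j=1,2,\dots$, as long as $2(n_1+\dots+n_j)\le T$, each agent $k$ performs these steps with $n=n_j$.

1. *Local sampling.* Query the oracle $2n$ times at $x^k_{j-1}$ and form the affine functions
$$a_i^k(x)=\ell^k(x_{j-1}^k,\xi_i^k)+\langle\nabla\ell^k(x_{j-1}^k,\xi_i^k),\,x-x_{j-1}^k\rangle,\qquad i\le 2n.$$
2. *Gossip.* Run $N$ rounds on $x^k_{j-1}$ and the coefficients of the $a_i^k$. This yields estimates of $\bar x=\frac1K\sum_kx_{j-1}^k$ and $a_i=\frac1K\sum_ka_i^k$.
3. *Local update.* With $\bar a=\frac1n\sum_{i\le n}a_i$, define
$$\hat\Phi(x)=\bar a(x)+\kappa\Big(\frac1n\sum_{i=n+1}^{2n}\big(a_i(x)-\bar a(x)\big)_+^p\Big)^{1/p}+\frac\lambda2\|x\|^2+\frac L2\|x-\bar x\|^2. \tag{4.1}$$
Substitute the gossip estimates into (4.1), and let $x_j^k$ minimize the result over $\mathcal X$ to within $(KT)^{-2}$.

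Each agent outputs its last iterate $x^k_{\rm out}$.

**Key features.** (1) Step 3 is a deterministic convex program. (2) The method needs no Hessians, no smoothing parameter and no lower bound on the risk. (3) It uses $\mathcal O(\log^2(KT)/(1-\rho))$ rounds. The messages are long, however: each edge carries $\mathcal O(dT\log(KT)/(1-\rho))$ numbers in total.

## 5 Theoretical Guarantee

### 5.1 General Losses

**Theorem 5.1.** *Suppose Assumptions 3.1–3.3 hold. There is $C=C(p,\lambda,L)$ such that, for all $d$, $K$ and $T\ge C\ln(2K)$, every agent $k$ satisfies*
$$\frac\lambda2\,\mathbb E\|x^k_{\rm out}-x^*\|^2\le\mathbb EF(x^k_{\rm out})-F^*\le\frac{C}{K\,T^{\theta}}.$$

**Theorem 5.2.** *There is $c=c(p,\kappa,\lambda)>0$ with the following property. For all $K,T\ge1$ and every estimator $\hat x$ based on $T$ samples from each agent, some instance of Assumption 3.3 with $\mathcal X=[0,1]$ and affine losses has*
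$$\mathbb E|\hat x-x^*|^2\ge\frac{c}{K\,T^{\theta}}.$$

**Effect of the order $p$:** The exponent is set by two obstacles. A shock of probability about $1/T$ may go unseen, yet it contributes $T^{-1/p}$ to an $L_p$ norm. The mean is known only to within $T^{-1/2}$, and an atom at that distance from the mean contributes $T^{-p/2}$. The first obstacle grows with $p$ and the second shrinks. They balance at $p=\sqrt2$.

**Effect of consensus:** The graph affects only the amount of communication. Neither the error bound nor the required size of $T$ depends on $\rho$.

**Superlinear speedup:** For small $\epsilon$, each agent needs $\Theta((K\epsilon)^{-1/\theta})$ samples to reach error $\epsilon$. Since $1/\theta\ge\sqrt2$, even the total number of samples decreases with $K$. This reflects diversification: adding agents changes the objective and dilutes each agent's shocks.

### 5.2 Proof Sketch of Theorem 5.1

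Monotonicity of $\mathcal R$ implies that an exact prox-linear step reduces the optimality gap by the factor $1-\tau$. It remains to show that a batch of size $n$ adds an error of only $\mathcal O(K^{-1}n^{-\theta})$.

The empirical objective has two main errors, one in the mean and one in the $p$-th moment. Each can exceed the target accuracy, but only the variation of its effect across decisions matters.

When the total variance is small, the hard case is $p<2$. There we show that any change of decision that alters the effect of these errors also incurs a Bregman divergence of the risk, which absorbs the change. When the total variance is large, the Berry–Esseen theorem limits the mass of the pooled loss near its mean. This offsets the larger error in the mean and makes the bound uniform in $K$. Appendix B gives the full proof.

### 5.3 Losses with Nonvanishing Variance

**Assumption 5.3.** For some $\nu\in(0,1]$, we have $\sum_{k=1}^K\operatorname{Var}\ell^k(x^*,\xi^k)\ge\nu^2$.

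A single agent whose loss remains noisy at the optimum is enough.

**Theorem 5.4.** *(a) If Assumption 5.3 also holds, then Theorem 5.1 holds with $\theta^+$ in place of $\theta$, with $C$ depending also on $\nu$.*

*(b) Theorem 5.2 holds with $\theta^+$ in place of $\theta$ over instances that satisfy Assumption 5.3 with $\nu=1/5$.*

Thus, under Assumption 5.3, the rate $1/(KT)$ is attainable exactly when $p\ge2$. The algorithm does not need to know $\nu$. This agrees with the slope observed in [19] for noisy regression at $p=2$, although the Gaussian noise used there lies outside Assumption 3.3.

## 6 Conclusion

We determined the minimax rate of (1.1), jointly in the number of samples and the number of agents, for every order $p>1$. We have not optimized the dependence on $\lambda$ and $L$, or the length of the messages. The rates for nonsmooth or unbounded losses, and for dependent agents, are not settled here.

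# Appendix

**Outline.** Section A collects notation and technical tools. Section B proves the upper bounds, and Section C proves the lower bounds.

## A Notation, Cited Results, and a Technical Lemma

For a random scalar or vector $A$, let $\|A\|_m=(\mathbb E\|A\|^m)^{1/m}$. Constants $C,c>0$ may change from line to line. They never depend on $d$, $K$, $T$, $\rho$, the batch size $n$ or the radius $r$ introduced below. We write $A\prec a$ if $\|A\|_m\le C_ma$ for every finite $m$. We often use the elementary inequality
$$|a^\beta-b^\beta|\le b^{\beta-1}|a-b|\qquad(a\ge0,\ b>0,\ 0<\beta\le1). \tag{A.1}$$

### A.1 Cited results

**(F1) Rosenthal's inequality [14].** For independent centered random vectors $\zeta_i$ in a Hilbert space and $m\ge2$,
$$\Big\|\sum_i\zeta_i\Big\|_m\le C_m\Big[\Big(\sum_i\|\zeta_i\|_2^2\Big)^{1/2}+\Big(\sum_i\|\zeta_i\|_m^m\Big)^{1/m}\Big].$$

**(F2) Bennett and Berry–Esseen [3, 13].** Let $V$ be a sum of independent centered variables bounded by $1$ in absolute value, with variance $\sigma^2>0$. Then $\Pr(V\ge t)\le(e\sigma^2/t)^t$ for $t>0$. The distribution functions of $V$ and $\mathcal N(0,\sigma^2)$ differ by at most $C/\sigma$.

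**(F3) Symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12].** Let $\zeta_i$ be independent, let $\varepsilon_i$ be independent fair signs, and let $m\ge1$. For a separable class of functions $g$,
$$\Big\|\sup_g\Big|\sum_i\big(g(\zeta_i)-\mathbb Eg(\zeta_i)\big)\Big|\Big\|_m\le2\Big\|\sup_g\Big|\sum_i\varepsilon_ig(\zeta_i)\Big|\Big\|_m.$$
If each $\varphi_i$ is $L_i$-Lipschitz with $\varphi_i(0)=0$, and $S\subset\mathbb R^n$ is bounded, then
$$\Big\|\sup_{t\in S}\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|\Big\|_m\le2\Big\|\sup_{t\in S}\Big|\sum_i\varepsilon_iL_it_i\Big|\Big\|_m.$$

**(F4) Two-point bound [17, Chapter 2].** If two data distributions are within total variation $1/2$ and their real parameters differ by $h$, every estimator has mean squared error at least $h^2/16$ under one of them. For product distributions, the total variation is at most $(\frac12\sum_i\chi_i^2)^{1/2}$, where $\chi^2_i$ is the chi-square divergence between the $i$-th factors.

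### A.2 Sums of bounded variables

**Lemma A.1.** *Let $V$ be a sum of independent centered variables bounded by $1$ in absolute value. Put*
$$\sigma=\|V\|_2,\qquad s=\|V_+\|_p,\qquad \mu=\|\min(V_+,1)^p\|_2,$$
*so that $\mu^2\le s^p$.*

*(a) For $m\ge2$, $\|V\|_m\le C_m(\sigma+1)$. Also $s\ge\frac14\min(\sigma,\sigma^2)$.*

*(b) If $\sigma\le2$, then $\sigma^2\le8s$, and $\mathbb EV_+^m\le C_m(\mu^2+s^m)$ for $m\ge2p$.*

*(c) If $p<2$ and $\sigma>0$, then for all real $t$,*
$$\mathbb E\big|(V+t)_+^{p-1}-V_+^{p-1}\big|\le C\big(\sigma^{p-2}|t|+|t|^{p-1}/\sigma\big).$$

*Proof.* (a) By (F1), $\|V\|_m\le C_m(\sigma+\sigma^{2/m})$, which gives the first claim. Since $\mathbb EV^4\le3\sigma^4+\sigma^2$, Hölder's inequality gives $\mathbb E|V|\ge\sigma^2/\sqrt{3\sigma^2+1}$. Finally, $s\ge\mathbb EV_+=\frac12\mathbb E|V|$.

(b) The first claim follows from (a). On $\{V\le m\}$ we have $V_+^m\le m^m\min(V_+,1)^{2p}$. For $t\ge m$, (F2) gives $\Pr(V\ge t)\le\sigma^{2m}(4e/t)^t$. Integrating yields $\mathbb E[V^m;V>m]\le C_m\sigma^{2m}\le C_ms^m$.

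(c) The function $y\mapsto|(y+t)_+^{p-1}-y_+^{p-1}|$ rises to $|t|^{p-1}$ and then decreases to zero, so its total variation is $2|t|^{p-1}$. By (F2), replacing $V$ by $\sigma G$, with $G$ standard normal, changes its expectation by at most $C|t|^{p-1}/\sigma$. The Gaussian expectation is at most $C\sigma^{p-2}|t|$, because $\sup_a\mathbb E[(G+a)^{p-2};G+a>0]<\infty$. ∎

## B Proof of the Upper Bounds

### B.1 Supporting Lemmas

We first analyze one stage in rescaled variables. Let $\mathcal C\subset\mathbb R^d$ be compact and convex. Let $(X_k,Y_k)\in\mathbb R\times\mathbb R^d$, $k\le K$, be independent and centered, with
$$\|Y_k\|\le K^{-1/2},\qquad |X_k+\langle Y_k,v\rangle|\le1\quad(v\in\mathcal C).$$
Put
$$Y=\sum_kY_k,\qquad V_v=\sum_kX_k+\langle Y,v\rangle,\qquad D(v)=\|(V_v)_+\|_p.$$
Then $\|Y\|_2\le1$, and $Y\prec1$ by (F1). Lemma A.1 applies to each $V_v$, and we write $\mu_v$ for the corresponding $\mu$.

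Let $P_n'$ and $P_n$ denote averages over two independent samples of size $n$. Let $P$ denote expectation over a fresh copy, with both samples held fixed. For a continuous $\Lambda$-strongly convex function $\psi$ on $\mathcal C$, where $\Lambda=\lambda/6$, define the convex functions
$$f=\psi+\kappa D,\qquad \hat f(v)=\psi(v)+P_n'V_v+\kappa\big[P_n(V_v-P_n'V_v)_+^p\big]^{1/p}.$$
Translate $\mathcal C$ so that $f$ is minimized at $0$. Then $f(v)-f(0)\ge\frac\Lambda2\|v\|^2$. Let $\sigma_0=\|V_0\|_2$. We distinguish two regimes.

- **Large variance:** $\sigma_0\ge\nu$ for a given $\nu\in(0,1]$. Set $r_0=n^{-\theta^+/2}$. Constants may depend on $\nu$.
- **Small variance:** $\sigma_0\le1$. Set $r_0=n^{-\theta/2}$ and $\nu=1$.

Fix a radius $r\in[r_0,\nu/2]$, and put
$$\delta=rr_0,\qquad\mathcal C_r=\{v\in\mathcal C:\|v\|\le r\},\qquad\underline s=\min_{\mathcal C_r}D .$$
In both regimes,
$$\max\{n^{-1},\ n^{-p/2},\ rn^{-1/2}\}\le\delta\le r. \tag{B.1}$$
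In the small-variance regime $\theta\le1/p$, so also
$$n^{-1/2}\le r_0^p,\qquad n^{-1}\le n^{-1/2}r^p\le\delta^p. \tag{B.2}$$

The sampling errors are
$$\eta=-P_n'V_0,\qquad \bar Y=P_n'Y,\qquad\alpha=(P_n-P)(V_0+\eta)_+^p,$$
$$R(v)=(P_n-P)\big[(V_v+\eta)_+^p-(V_0+\eta)_+^p\big],\qquad R=\sup_{v\in\mathcal C_r}|R(v)|.$$
The difference $\hat f-f$ is Lipschitz with constant $\Omega=2\|\bar Y\|+(P_n\|Y\|^p)^{1/p}+\|Y\|_p$.

**Lemma B.1.** *We have $\bar Y\prec n^{-1/2}$ and $\Omega\prec1$. In the large-variance regime,*
$$\eta\prec\sigma_0n^{-1/2},\qquad\alpha\prec\sigma_0^pn^{-1/2},\qquad R\prec r\sigma_0^{p-1}n^{-1/2}.$$
*In the small-variance regime,*
$$\eta\prec\sqrt{\underline s/n}+\delta,\qquad \alpha\prec n^{-1/2}\underline s^{\,p/2}+\delta^p,\qquad R\prec\delta(\underline s+\delta)^{p-1}, \tag{B.3}$$
$$\alpha\prec n^{-1/2}\big(\mu_0+D(0)^p\big)+\delta^p. \tag{B.4}$$

*Proof.* The bounds on $\bar Y$ and $\Omega$ follow from (F1) and Jensen's inequality. Lemma A.1(a), applied to $n\eta$, gives $\eta\prec\sigma_0n^{-1/2}+n^{-1}$.

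It suffices to consider $m\ge2p$. Fix $w\in\mathcal C_r$ and put $G=(V_w)_++2r\|Y\|+|\eta|$. This dominates $(V_0+\eta)_++r\|Y\|$. In particular, $t\mapsto(V_0+\eta+t)_+^p$ is $pG^{p-1}$-Lipschitz for $|t|\le r\|Y\|$.

Condition on the first sample. By (F3),
$$\|R\|_m\le\frac{4pr}{n}\Big\|\sum_i\varepsilon_i(G^{p-1}Y)^{(i)}\Big\|_m,$$
where $i$ indexes the second sample. Hence (F1) gives the conditional bounds
$$
\begin{aligned}
\|\alpha\|_m&\le C_m\big(n^{-1/2}\|G^p\|_2+n^{1/m-1}\|G^p\|_m\big),\\
\|R\|_m&\le C_mr\big(n^{-1/2}\|G^{p-1}Y\|_2+n^{1/m-1}\|G^{p-1}Y\|_m\big).
\end{aligned} \tag{B.5}
$$
Below we remove the conditioning using the moments of $\eta$. In the large-variance regime, take $w=0$. Then $G\prec\sigma_0$, and the claims follow.

In the small-variance regime, every $w\in\mathcal C_r$ has $\|V_w\|_2\le2$ and $D(w)\le C$. Let $\underline w$ attain $\underline s$. By Lemma A.1(b), $\sigma_0\le\|V_{\underline w}\|_2+r\le\sqrt{8\underline s}+r$. With (B.1), this proves the bound on $\eta$, and also $\eta\prec\underline s+\delta$.

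By Lemma A.1(b), conditionally on $\eta$ and for every $m'\ge2$,
$$\|G^p\|_{m'}\le C_{m'}\big(\mu_w^{2/m'}+D(w)^p+r^p+|\eta|^p\big).$$
Moreover,
$$n^{1/m-1}\mu_w^{2/m}=(n^{-1/2}\mu_w)^{2/m}(n^{-1})^{1-2/m}\le n^{-1/2}\mu_w+n^{-1}.$$
So (B.5) and (B.2) give $\alpha\prec n^{-1/2}(\mu_w+D(w)^p)+\delta^p$. Taking $w=\underline w$ and $w=0$ proves the two bounds on $\alpha$.

For $R$, take $w=\underline w$. We have $G^{p-1}Y\prec1$. Since $m\ge2p$ and $r\ge n^{-1/(2p)}$, we also have $n^{1/m-1}\le n^{-1/2}r^{p-1}$. Therefore
$$R\prec rn^{-1/2}\big(\|(V_{\underline w})_+^{p-1}Y\|_2+\underline s^{\,p-1}+r^{p-1}\big).$$
If $p<2$, then $2(p-1)<p$, and Hölder's inequality gives
$$\|(V_w)_+^{p-1}Y\|_2\le CD(w)^{p-1}\qquad(w\in\mathcal C_r). \tag{B.6}$$
Thus $R\prec\delta\underline s^{\,p-1}+\delta^p$.

If $p\ge2$, Hölder's inequality and Lemma A.1(b) give $\|(V_{\underline w})_+^{p-1}Y\|_2\le C\|(V_{\underline w})_+\|_{2p}^{p-1}\le C\underline s^{(p-1)/2}$. By Young's inequality and (B.2),
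$$R\prec n^{-1/2}(\underline s^{\,p/2}+r^p)\le(\delta\underline s)^{p/2}+\delta^p\le2\delta(\underline s+\delta)^{p-1}.\qquad∎$$

The next lemma is the main step.

**Lemma B.2.** *In either regime, there is a random variable $\Xi_r\prec1$ such that every $v\in\mathcal C_r$ with $\hat f(v)\le\hat f(0)$ satisfies $f(v)-f(0)\le\Xi_r\,rr_0$.*

*Proof.* For each bound $A\prec a$ of Lemma B.1 that applies in the current regime, form the ratio $\|A\|/a$. Let $\Xi$ be one plus the sum of these ratios, so that $\Xi\prec1$. In this proof, $O(a)$ denotes a quantity of absolute value at most $C\Xi^Ca$, uniformly on $\mathcal C_r$. Fixed powers of $\Xi$ have bounded moments, so it suffices to prove $f(v)-f(0)=O(\delta)$.

Define
$$D(v,t)=\big[P(V_v+t)_+^p\big]^{1/p},\qquad\tilde D(v)=\big[P_n(V_v+\eta)_+^p\big]^{1/p},$$
$$\mathcal E(v)=D(v)-D(0)-\tilde D(v)+\tilde D(0).$$
Then
$$\tilde D(v)^p=D(v,\eta)^p+\alpha+R(v). \tag{B.7}$$
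Since $P_n'V_v=-\eta+\langle\bar Y,v\rangle$, the hypothesis $\hat f(v)\le\hat f(0)$ implies
$$f(v)-f(0)\le\kappa\,\mathcal E(v)+2r\|\bar Y\|=\kappa\,\mathcal E(v)+O(\delta). \tag{B.8}$$

Where $D(v,t)>0$, put $h_{v,t}=((V_v+t)_+/D(v,t))^{p-1}$ and $h_v=h_{v,0}$. Then $\partial_tD=Ph_{v,t}$ and $\nabla_vD=P[h_{v,t}Y]$. If $D(0)>0$, the Bregman divergence of $D$ at $0$ is
$$\mathcal B(v)=D(v)-P[h_0V_v]\ge0.$$
Optimality of $0$ gives $\psi(v)-\psi(0)+\kappa\langle\nabla D(0),v\rangle\ge0$, that is, $\kappa\mathcal B(v)\le f(v)-f(0)$. By (B.8), it is therefore enough to prove either
$$\mathcal E(v)=O(\delta)\qquad\text{or}\qquad\mathcal E(v)\le\tfrac12\mathcal B(v)+O(\delta). \tag{B.9}$$

We record one implication for later use. Hölder's inequality gives $D(v,4\eta)\ge P[h_0(V_v+4\eta)]$. Consequently,
$$D(v,4\eta)=D(v)+4\eta Ph_v+O(\delta)\quad\Longrightarrow\quad-\eta(Ph_v-Ph_0)\le\tfrac14\mathcal B(v)+O(\delta). \tag{B.10}$$

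**Case 1: large variance.** Let $c$ be a small constant. If $\Xi>c\sqrt n$, then $f(v)-f(0)\le\Omega r=O(rn^{-1/2})=O(\delta)$. So assume $\Xi\le c\sqrt n$.

On $\mathcal C_r$ we have $\|V_v\|_2\in[\sigma_0/2,2\sigma_0]$. By Lemma A.1(a) and the choice of $c$, the quantity $D(v,t)$ lies between two positive constant multiples of $\sigma_0$ whenever $|t|\le4|\eta|$. Also $|\alpha|+R\le2c\sigma_0^p$.

In this range, $(y,z)\mapsto(y^p+z)^{1/p}$ has partial derivatives $1+O(|z|/\sigma_0^p)$ and $O(\sigma_0^{1-p})$. Since $|D(v,\eta)-D(0,\eta)|\le Cr$, equation (B.7) and Lemma B.1 give
$$\mathcal E(v)=D(v,0)-D(0,0)-D(v,\eta)+D(0,\eta)+O(\delta). \tag{B.11}$$
Integrating the gradient along the segment from $0$ to $v$ yields
$$|\mathcal E(v)|\le r\sup_{w\in\mathcal C_r}\|h_{w,\eta}-h_w\|_{L^2(P)}+O(\delta). \tag{B.12}$$

For $|t|\le4|\eta|$, write
$$h_{w,t}-h_w=\frac{(V_w+t)_+^{p-1}-(V_w)_+^{p-1}}{D(w,t)^{p-1}}+(V_w)_+^{p-1}\big(D(w,t)^{1-p}-D(w)^{1-p}\big).$$
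The second term has $L^2(P)$ norm $O(|t|/\sigma_0)=O(n^{-1/2})$. If $p\ge2$, so does the first, since its numerator is at most $C|t|(|V_w|+|t|)^{p-2}$ in absolute value. Then (B.12) proves (B.9).

Now let $p<2$, and put $\Gamma=n^{-1/2}+n^{-(p-1)/2}/\sigma_0$. The first term is pointwise $O(n^{-(p-1)/2})$. By Lemma A.1(c), its $L^1(P)$ norm is $O(\Gamma)$. Hence
$$P|h_{w,t}-h_w|=O(\Gamma),\qquad P(h_{w,t}-h_w)^2=O\big(n^{-(p-1)/2}\,\Gamma\big).$$

If $\sigma_0\ge n^{1-p/2}$, then $\Gamma\le2n^{-1/2}$. The second bound becomes $O(n^{-p/2})=O(r_0^2)$, and (B.12) proves (B.9).

If $\sigma_0<n^{1-p/2}$, then $|\eta|\Gamma=O(\sigma_0/n+n^{-p/2})=O(\delta)$. Integrating the first bound in $t$ gives $D(w,t)=D(w)+tPh_w+O(\delta)$ for $|t|\le4|\eta|$. By (B.11), $\mathcal E(v)=-\eta(Ph_v-Ph_0)+O(\delta)$, and (B.10) proves (B.9).

**Case 2: small variance, with $p\ge2$ or $\underline s\le\delta$.** Under either condition, (B.1)–(B.3) give
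$$\eta=O(\delta),\qquad|\alpha|+R=O\big(\delta(\underline s+\delta)^{p-1}\big).$$
For $p\ge2$ this uses $n^{-1/2}\le n^{-1/p}\le\delta$. Thus $D(v,\eta)=D(v)+O(\delta)$, and by (B.7),
$$\tilde D(v)^p-D(v,\eta)^p=O\big(\delta\,(D(v,\eta)+\delta)^{p-1}\big).$$
For $a,b\ge0$ we have both $|a-b|^p\le|a^p-b^p|$ and $b^{p-1}|a-b|\le|a^p-b^p|$. Use the first when $b=D(v,\eta)\le\delta$, and the second otherwise. This gives $\tilde D=D+O(\delta)$ on $\mathcal C_r$, which proves (B.9).

**Case 3: small variance, with $p<2$ and $\underline s>\delta$.** Write $s=D(v)$ and $s_0=D(0)$. Both lie in $[\delta,C]$, and $|s-s_0|\le Cr$. Hence $s_0/s\le1+Cr/\delta\le C/r_0$, and (B.2) gives
$$n^{-1/2}r\,(s_0/s)^{p-1}\le C\delta,\qquad n^{-1}s^{1-p}\le\delta. \tag{B.13}$$

*Step 1: expand the empirical risk.* We use two elementary inequalities:
$$\big|(y+t)_+^p-y_+^p-pty_+^{p-1}\big|\le|t|^p,$$
$$\Big|(s^p+z)^{1/p}-s-\frac{z}{ps^{p-1}}\Big|\le\frac{z^2}{s^{2p-1}}\qquad(z\ge-s^p).$$
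For $|t|\le4|\eta|$, the bounds (B.1), (B.3) and (B.13) show that each of
$$|t|^ps^{1-p},\qquad t^2/s,\qquad\alpha^2s^{1-2p},\qquad Rs^{1-p}$$
is $O(\delta)$. For example, the first is $O(s^{1-p/2}n^{-p/2}+\delta)$, and the third is $O(n^{-1}s^{1-p}+\delta)$. Since $0\le Ph_v\le1$, it follows that
$$D(v,t)=s+tPh_v+O(\delta),\qquad\tilde D(v)=s+\eta Ph_v+\frac{\alpha}{ps^{p-1}}+O(\delta).$$
The same expansions hold at $v=0$. With $A=|s^{1-p}-s_0^{1-p}|$, implication (B.10) now yields
$$\mathcal E(v)\le\tfrac14\mathcal B(v)+|\alpha|A+O(\delta). \tag{B.14}$$

We bound $|\alpha|A$ using (B.4). First, $\delta^pA\le\delta$. Next, (A.1) gives $s_0^pA\le|s-s_0|(s_0/s)^{p-1}$, so $n^{-1/2}s_0^pA\le C\delta$ by (B.13). Only $n^{-1/2}\mu_0A$ remains.

*Step 2: absorb the moment error into $\mathcal B$.* Put $q=p/(p-1)>2$ and
$$u=(V_v)_+/s,\qquad u_0=(V_0)_+/s_0,\qquad H=\|u^{p/2}-u_0^{p/2}\|_2.$$
The weighted AM–GM inequality gives $uu_0^{p-1}\le(1-\frac2q)u^p+\frac2q(uu_0)^{p/2}$, as in [1]. Since $Pu^p=Pu_0^p=1$,
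$$\mathcal B(v)\ge s\big(1-P[uu_0^{p-1}]\big)\ge sH^2/q. \tag{B.15}$$

Multiply the identity
$$(V_0)_+^{p/2}\big(s^{-p/2}-s_0^{-p/2}\big)=\big(u^{p/2}-u_0^{p/2}\big)-s^{-p/2}\big((V_v)_+^{p/2}-(V_0)_+^{p/2}\big)$$
by $\min((V_0)_+,1)^{p/2}$, and apply (A.1) to the last term where $V_0>0$. This gives the pointwise bound
$$\min((V_0)_+,1)^p\,\big|s^{-p/2}-s_0^{-p/2}\big|\le\big|u^{p/2}-u_0^{p/2}\big|+s^{-p/2}(V_0)_+^{p-1}|\langle Y,v\rangle|.$$
Taking $L^2$ norms and using (B.6),
$$\mu_0\big|s^{-p/2}-s_0^{-p/2}\big|\le H+Crs^{-p/2}s_0^{p-1}.$$
By (A.1) with $\beta=2/q$, we have $A\le s^{1-p/2}|s^{-p/2}-s_0^{-p/2}|$. Together with (B.13) and (B.15), this gives
$$n^{-1/2}\mu_0A\le\sqrt{n^{-1}s^{1-p}}\,\sqrt{sH^2}+Cn^{-1/2}r(s_0/s)^{p-1}\le\sqrt{q\,\delta\,\mathcal B(v)}+C\delta.$$
Thus $|\alpha|A=O(\sqrt{\delta\mathcal B(v)}+\delta)\le\frac14\mathcal B(v)+O(\delta)$. Substituting into (B.14) proves (B.9). ∎

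**Lemma B.3.** *Let $\hat v$ minimize $\hat f$. Then $\mathbb Ef(\hat v)-f(0)\le Cn^{-\theta}$. If $\sigma_0\ge\nu$, then $\mathbb Ef(\hat v)-f(0)\le C_\nu n^{-\theta^+}$.*

*Proof.* Put $\Delta=f(\hat v)-f(0)$. We show that $\mathbb E\Delta\le Cr_0^2$ in either regime. This proves the second claim, and the first follows by taking $\nu=1$, since $\theta^+\ge\theta$.

We have $\frac\Lambda2\|\hat v\|^2\le\Delta\le\Omega\|\hat v\|$, so $\Delta\le2\Omega^2/\Lambda$ and $\|\Delta\|_2\le C$. This settles the case $r_0>\nu/2$.

Otherwise, fix $r\in[r_0,\nu/2]$ and suppose that $\Delta\ge\Lambda r^2/2$. Some $v$ on the segment from $0$ to $\hat v$ has $f(v)-f(0)=\Lambda r^2/2$. Strong convexity gives $\|v\|\le r$, and convexity of $\hat f$ gives $\hat f(v)\le\hat f(0)$. By Lemma B.2, $\Xi_r\ge\Lambda r/(2r_0)$. Markov's inequality therefore gives
$$\Pr(\Delta\ge\Lambda r^2/2)\le C(r_0/r)^4.$$
Integrating, $\mathbb E\min(\Delta,\Lambda\nu^2/8)\le Cr_0^2$. By Cauchy–Schwarz and the same tail bound at $r=\nu/2$, we also have $\mathbb E[\Delta;\Delta>\Lambda\nu^2/8]\le Cr_0^2$. ∎

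### B.2 Proof of Theorem 5.1

Let $\hat x_j$ be the exact minimizer of (4.1) in stage $j$, and let $\hat x_0=x_0$.

**Consensus error.** For $x\in\mathcal X$ we have $|a_i^k(x)|\le3$. After $N$ rounds, every agent knows each $a_i(x)$, and also $\bar x$, to within $3\sqrt K\rho^{N/2}\le3(KT)^{-2}$. Its local objective is thus uniformly within $C(KT)^{-2}$ of $\hat\Phi$. By strong convexity,
$$\|x_j^k-\hat x_j\|\le C/(KT)\qquad\text{for all }j,k. \tag{B.16}$$

**One stage.** Condition on the stages before $j$. Let $a^k$ be a fresh copy of $a^k_i$, let $a=\frac1K\sum_ka^k$, and define
$$\Phi(x)=\mathcal R(a(x))+\frac\lambda2\|x\|^2+\frac L2\|x-\bar x\|^2.$$
Convexity and smoothness of the losses give
$$a(x)\le\frac1K\sum_k\ell^k(x,\xi^k)\le a(x)+\frac L2\|x-\bar x\|^2+\frac L{2K}\sum_k\|x_{j-1}^k-\bar x\|^2.$$
By the properties of $\mathcal R$ and (B.16),
$$F(x)-\frac C{KT}\le\Phi(x)\le F(x)+\frac L2\|x-\bar x\|^2. \tag{B.17}$$
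Evaluate the right side at $(1-\tau)\bar x+\tau x^*$. Strong convexity and the identity $L\tau^2=\lambda\tau(1-\tau)$ give
$$\min\Phi\le F^*+(1-\tau)\big(F(\bar x)-F^*\big). \tag{B.18}$$

Now set $v=\sqrt Kx$ and $\mathcal C=\sqrt K\mathcal X$, and define $(X_k,Y_k)$ by
$$X_k+\langle Y_k,v\rangle=\tfrac16\big(a^k(x)-\mathbb Ea^k(x)\big).$$
These variables meet the conditions of Section B.1, with $f=\frac K6\Phi$ and $\hat f=\frac K6\hat\Phi$. Lemma B.3 gives
$$\mathbb E\big[\Phi(\hat x_j)-\min\Phi\mid\text{past}\big]\le\frac{C}{Kn_j^{\theta}}. \tag{B.19}$$

**Recursion.** Put $\Delta_j=F(\hat x_j)-F^*+1/(KT)$. Combining (B.16)–(B.19) with the Lipschitz continuity of $F$ and $n_j\le T$,
$$\mathbb E\Delta_j\le(1-\tau)\,\mathbb E\Delta_{j-1}+\frac C{Kn_j^\theta}.$$
Since $\Delta_0\le C$ and $(1-\tau)^{J_0}\le1/K$, we get $\mathbb E\Delta_{J_0}\le C/K$. The sequence $y_i=K\gamma^{i\theta}\,\mathbb E\Delta_{J_0+i}$ satisfies $y_i\le(1-\tau)\gamma\,y_{i-1}+C$. It is bounded because $(1-\tau)\gamma<1$.

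If $T\ge4J_0+8$, the last completed stage $J_0+i$ has $\gamma^i\ge cT$, since the next stage exceeds the budget. Hence $\mathbb E\Delta_{J_0+i}\le C/(KT^\theta)$. Inequality (B.16) transfers this bound to every agent, and strong convexity gives the bound on the distance. ∎

### B.3 Proof of Theorem 5.4(a)

Let $x^\circ$ minimize $\Phi$ in stage $j$. By (B.16)–(B.18) and strong convexity, $x^\circ$ and every $x_{j-1}^k$ lie within $C\sqrt{\Delta_{j-1}}$ of $x^*$. Hence $|a^k(x^\circ)-\ell^k(x^*,\xi^k)|\le C\sqrt{\Delta_{j-1}}$. By independence and Assumption 5.3, the standard deviation of $\sum_ka^k(x^\circ)$ is at least $\nu-C\sqrt{K\Delta_{j-1}}$.

So there is $c>0$ such that $K\Delta_{j-1}\le c$ implies $\sigma_0\ge\nu/12$. In that case (B.19) holds with $\theta^+$, by Lemma B.3. If instead $K\Delta_{j-1}>c$, the right side of (B.19) is at most $Cn_j^{-\theta}\Delta_{j-1}$. Therefore
$$\mathbb E\Delta_j\le\big(1-\tau+Cn_j^{-\theta}\big)\mathbb E\Delta_{j-1}+\frac{C}{Kn_j^{\theta^+}}.$$
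After a bounded number of stages beyond $J_0$, the coefficient is at most $1-\tau/2$. Since $(1-\tau/2)\gamma<1$, the sequence $K\gamma^{i\theta^+}\mathbb E\Delta_{J_0+i}$ is bounded. The proof ends as before. ∎

## C Proof of the Lower Bounds

Constants in this section may depend on $p$, $\kappa$ and $\lambda$. The minimax error is nonincreasing in $T$, so we may assume that $T$ exceeds a constant. For $g\in(0,1]$ and $b\in[0,1]$, consider
$$\ell^k(x,\xi^k)=\frac13\Big[g\Big(\varepsilon_k-\frac b{\sqrt K}\Big)x+\mathbf 1_{\{k=1\}}\,\zeta\Big],\qquad x\in[0,1].$$
Here the $\varepsilon_k$ are independent fair signs, and $\zeta\in[-1,1]$ is an independent shock. Assumption 3.3 holds.

Put $Y=K^{-1/2}\sum_k\varepsilon_k$ and $\omega=\|Y_+\|_p$. By Lemma A.1(a), $\frac14\le\omega\le C$. In the variable $z=g\sqrt Kx\in[0,g\sqrt K]$, the function $3K(F(x)-F(0))$ equals
$$\phi(z)=-bz+\kappa\big(D(z)-D(0)\big)+\frac{3\lambda}{2g^2}z^2,\qquad D(z)=\|(zY+\zeta-\mathbb E\zeta)_+\|_p .$$
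Jensen's inequality gives $D(z)\ge D(0)$, so $\phi(z)\ge-bz$. Consequently, for $b>0$ and feasible $z_1$,
$$\phi(z_1)\le-bz_1/2\quad\Longrightarrow\quad\operatorname{argmin}\phi\ge z_1/2. \tag{C.1}$$

### C.1 A rare shock

Let $\pi=1/(2T)$, $s=\pi^{1/p}$, $g^2=s$ and $b=\kappa/4$. In the first instance $\zeta=0$. In the second, $\zeta$ is Bernoulli with mean $\pi$. The two data distributions are within total variation $T\pi=1/2$.

In the first instance $D(z)=\omega z\ge z/4$, so $\phi$ is minimized at $0$.

In the second, $D(0)=s(1-\pi)\ge s/2$. Conditioning on $\zeta$ gives
$$D(z)^p\le(\omega z)^p+s^p(1-\pi+\omega z)^p.$$
By Minkowski's inequality and concavity of the $p$-th root,
$$D(z)-D(0)\le(\omega z)^p/D(0)^{p-1}+s\omega z.$$
At $z_1=c_0s$, with $c_0\le1$, this yields $\phi(z_1)\le z_1(-b+Cc_0^{p-1}+Cs+Cc_0)$. That is at most $-bz_1/2$ when $c_0$ is a small constant and $T$ is large.

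By (C.1), the two minimizers in $x$ differ by at least $z_1/(2g\sqrt K)=\frac{c_0}2\sqrt{s/K}$. By (F4), the minimax squared error is at least $c/(KT^{1/p})$.

### C.2 An atom near the mean

Let $1<p<2$, $u_1=1/(8\sqrt T)$ and $g^2=u_1^{2-p}$. Let $\zeta$ take the values $1,0,-1$ with probabilities $\frac14-\frac u2,\ \frac12,\ \frac14+\frac u2$, so that $\mathbb E\zeta=-u$. The two instances have $u=0$ and $u=u_1$. The chi-square divergence per sample of $\zeta$ is $2u_1^2$, so the total variation is at most $1/8$. Both instances satisfy Assumption 5.3 with $\nu=1/5$, and both have $c\le D(z)\le C$ for $z\le1$.

For $a\ne0$ and real $y$,
$$0\le(a+y)_+^p-a_+^p-pa_+^{p-1}y\le|a|^{p-2}y^2.$$
This follows by integrating $|(a+t)_+^{p-1}-a_+^{p-1}|\le|a|^{p-2}|t|$.

When $u=u_1$, every value of $\zeta-\mathbb E\zeta$ has modulus at least $u_1$. Hence $D(z)^p-D(0)^p\le u_1^{p-2}z^2$, and
$$\phi(z)\le-bz+C_1u_1^{p-2}z^2.$$
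When $u=0$, the atom at zero gives $D(z)^p-D(0)^p\ge\frac12(\omega z)^p$. Hence
$$\phi(z)\ge-bz+c_1z^p\qquad(z\le1).$$

Choose $z_1=c_0u_1$ and $b=2C_1c_0u_1^{p-1}$. Since $p<2$, we can fix $c_0\le1$ so small that $b\le1$ and $c_1(c_0/4)^{p-1}>2C_1c_0$. For $u=u_1$, the minimizer is at least $z_1/2$ by (C.1). For $u=0$, we have $\phi(z_1/4)>0=\phi(0)$, so by convexity the minimizer is at most $z_1/4$.

The minimizers in $x$ thus differ by at least $c_0u_1^{p/2}/(4\sqrt K)$. By (F4), the minimax squared error is at least $c/(KT^{p/2})$.

### C.3 An unknown drift

Let $p\ge2$, $g=1$ and $b=0$, and let $\zeta$ be a fair sign. Assumption 5.3 holds with $\nu=1/5$. Now give each $\varepsilon_k$ mean $-u/\sqrt K$, where $u=0$ or $u=u_1=1/(8\sqrt T)$. The chi-square divergences sum to $Tu_1^2=1/64$.

After centering $Y$, the formula for $\phi$ and implication (C.1) hold with $u$ in place of $b$. Since $p\ge2$, Taylor's theorem gives $0\le D(z)-D(0)\le Cz^2$ for $z\le1$. The minimizer is therefore $0$ when $u=0$, and at least $cu_1$ when $u=u_1$. By (F4), the minimax squared error is at least $c/(KT)$.

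### C.4 Proof of Theorems 5.2 and 5.4(b)

Theorem 5.2 follows from Section C.1 when $p\ge\sqrt2$, and from Section C.2 when $p<\sqrt2$. Theorem 5.4(b) follows from Section C.2 when $p<2$, and from Section C.3 when $p\ge2$. ∎
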